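# Limits of improved model selection for ordered regression models with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Fourdrinier and Pergamenshchikov (2007) proposed to improve penalized model selection by inserting Stein-type estimators into the least squares contrast. We compare the risk $R^*$ of that procedure with the risk $\hat R$ of least squares selection. The models are ordered, the noise is Gaussian with unit variance, and the penalty is $K$ times the dimension. For James–Stein estimators and $K>1$, we find the exact extremes of $R^*/\hat R$ as $\hat R\to\infty$. With the original tuning they are $0.946$ and $17.50$. For $K>2$, no choice of estimators in Baranchik's class gives a uniform improvement of first order: if $R^*\le\hat R$ everywhere, then $R^*\ge\hat R-C\sqrt{\hat R}$ everywhere, and the square root is sharp. For $K>2$ we also determine how fast James–Stein type constants may grow with the dimension $d$ if least squares selection is to be dominated at every sample size. The exact order is $\sqrt{d/\ln d}$, instead of the usual $d-2$.

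**Keywords** Model selection · James–Stein estimator · Risk lower bound · Domination · Kotz distribution

## 1 Introduction

We study the estimation of a function $S$ from the observations

$$Y_i=S(i/n)+\xi_i,\qquad 1\le i\le n, \tag{1}$$

where $n\ge3$ and $\xi\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma$ known. Dependent errors with a Kotz distribution are treated in Sect. 6.

The method of Barron et al. (1999) chooses among least squares estimators by minimizing a penalized contrast. In each model of dimension at least three, least squares is dominated by the estimator of James and Stein (1961), and more generally by those of Baranchik (1970). Fourdrinier and Pergamenshchikov (2007), cited below as FP, proved an oracle inequality for selection among arbitrary estimators under spherically symmetric errors. They observed that its right-hand side decreases when Stein-type estimators replace least squares, and they presented the resulting procedure as an improvement of least squares selection. Konev and Pergamenshchikov (2010) carried this scheme to continuous time. Baraud et al. (2014) obtained oracle inequalities for arbitrary estimators with unknown variance, and Bellec and Zhang (2021) for Lipschitz estimators chosen by unbiased risk estimation.

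These results give upper bounds, which do not order the actual risks of two procedures. The closest comparison of actual risks that we know is due to Sclove et al. (1972), who improved a preliminary test estimator by shrinking after the test. There, shrinkage does not affect the choice of the model. In the FP procedure it does, and we know of no earlier study of this effect.

We determine how much improvement the procedure can deliver in the ordered selection problem of FP, Sect. 4. Measure risks in units of $\sigma^2/n$, and write the penalty of the $d$-dimensional model as $Kd$. The tunings in FP all have $K>8$.

- For James–Stein estimators and $K>1$, we compute the smallest and largest limiting ratios of the two risks (Theorem 1). With the tuning recommended in FP, the first-order gain is at most 5.4%, while the risk can be multiplied by 17.5.
- For $K>2$ and any Baranchik estimators, a procedure that loses at most a fraction $\varepsilon$ of the least squares risk $\hat R$ gains at most $C(\varepsilon\hat R+\sqrt{\hat R})$ (Theorem 2). This bound is nonasymptotic and holds for every $S$.
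- For $K>2$, replacing the James–Stein constant $d-2$ by a small multiple of $\sqrt{d/\ln d}$ gives strict domination for every $n$ and $S$. No larger order does so, and this procedure attains the order $\sqrt{\hat R}$ of the lower bound (Theorems 3 and 4).

None of this contradicts the oracle inequalities of FP. It shows that the gain in those inequalities does not pass to the procedure.

Section 2 sets up the problem. Section 3 treats James–Stein estimators, Sect. 4 proves the lower bound, and Sect. 5 constructs the dominating procedure. Section 6 covers Kotz errors and Sect. 7 concludes. Two technical lemmas are proved in Sect. 8.

## 2 Penalization with shrunken estimators

Let $\phi_1,\dots,\phi_n$ be orthonormal for $(u,v)_n=n^{-1}\sum u_iv_i$. Put $y_i=\sqrt n\,(Y,\phi_i)_n/\sigma$ and $\theta_i=\sqrt n\,(S,\phi_i)_n/\sigma$. Then

$$y=\theta+\zeta,\qquad \zeta\sim\mathcal N(0,I_n).$$

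For $1\le d\le n$, let $P_d$ be the projection on the first $d$ coordinates, and set

$$T_d=\|P_dy\|^2,\qquad M_d=T_d-Kd,\qquad A_d=\|P_d\theta\|^2,\qquad B_d=\|\theta\|^2-A_d .$$

We always take $K>1$, which is above the minimal penalty of Birgé and Massart (2007).

A *Baranchik family* is a sequence of nondecreasing functions $r_d:(0,\infty)\to[0,2(d-2)_+]$. It defines the estimators

$$\theta^*_d=\Big(1-\frac{r_d(T_d)}{T_d}\Big)P_dy .$$

Constant functions give the estimators of FP, Example 1, and $r_d(t)=\min(t,(d-2)_+)$ gives the positive-part rule.

The contrast $\|t\|^2-2(y,t)$ equals $-T_d$ at $t=P_dy$. At $t=\theta^*_d$ it equals $-T_d+h_d$, where

$$h_d=r_d(T_d)^2/T_d .$$

Thus the least squares procedure and the FP procedure select

$$\hat d=\operatorname{argmax}_d M_d,\qquad d^*=\operatorname{argmax}_d\,(M_d-h_d),$$

where we take the smallest maximizer. Shrinkage therefore acts as an additional penalty $h_d$, and $h_1=h_2=0$.

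The losses of $P_dy$ and $\theta_d^*$ are

$$L_d=\|P_d\zeta\|^2+B_d=\|\theta\|^2-M_d-(K-2)d+2\sum_{i\le d}(\zeta_iy_i-1), \tag{2}$$

$$L_d^*=L_d+h_d-\frac{2r_d(T_d)}{T_d}\sum_{i\le d}\zeta_iy_i,\qquad |L_d^*-L_d-h_d|\le2\sqrt{h_d}\,\|P_d\zeta\|. \tag{3}$$

We compare $\hat R=\mathbf E L_{\hat d}$ with $R^*=\mathbf E L^*_{d^*}$. The definitions give

$$0\le M_{\hat d}-M_{d^*}\le h_{\hat d}-h_{d^*}. \tag{4}$$

Comparison with the first model gives

$$T_d\ge K(d-1)\quad\text{and}\quad h_d\le4d\qquad\text{for } d\in\{\hat d,d^*\}. \tag{5}$$

Put $\lambda_d=d+B_d$ and $\rho=\min_d\lambda_d\in[1,n]$. Unless stated otherwise, positive constants $c,C$ depend only on $K$ and may change between occurrences. The following lemma is a localization of the kind used by Shibata (1981) and Kneip (1994). It is proved in Sect. 8.1.

**Lemma 1** *There is a random variable $U\ge1$, each moment of which is bounded uniformly in $n$ and $\theta$, with the following properties. Write $O_*(x)$ for a variable bounded in modulus by $CU^px$, with $p$ an absolute constant. For every Baranchik family and $d\in\{\hat d,d^*\}$,*

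$$\lambda_d=O_*(\rho),\qquad \lambda_d\le C_0\rho\ \text{ on }\{U\le\sqrt\rho\},\qquad L_d=\lambda_d+O_*(\sqrt\rho), \tag{6}$$

*where $C_0=C_0(K)$. With $r=r_{d^*}(T_{d^*})$,*

$$L_{d^*}-L_{\hat d}=M_{\hat d}-M_{d^*}+(K-2)(\hat d-d^*)+O_*(\sqrt\rho), \tag{7}$$

$$L^*_{d^*}=L_{d^*}-r(2d^*-r)/T_{d^*}+O_*(\sqrt\rho). \tag{8}$$

*Moreover, $L^*_{d^*}=O_*(\rho)$ and $c\rho\le\hat R\le C\rho$.*

By (3), (6) and the Cauchy–Schwarz inequality,

$$R^*\ge \mathbf EL_{d^*}-C\sqrt{\rho\,\mathbf Eh_{d^*}}. \tag{9}$$

## 3 James–Stein estimators under selection

Here $r_d\equiv a(d-2)_+$ with $0<a\le2$. Let

$$\kappa=\frac{K+\sqrt{K^2+4a^2}}2,\qquad \Lambda_-=\min\Big(K-1,\;1-\frac{a(2-a)}\kappa\Big),\qquad\Lambda_+=\max(1,\kappa-1).$$

**Theorem 1** *For $K>1$ and all $n,\theta$,*

$$\Lambda_-\hat R-C\sqrt{\hat R}\ \le\ R^*\ \le\ \Lambda_+\hat R+C\sqrt{\hat R}.$$

*Each of $\Lambda_-$ and $\Lambda_+$ is the limit of $R^*/\hat R$ along a sequence of pairs $(n,\theta)$ with $\hat R\to\infty$.*

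**Remark 1** Formulas (8) and (14) of FP, with unit weights, give $K=4x_*^2/(x_*-1)\approx18.45$, where $x_*\approx3.1462$. For $a=1$ we get $\Lambda_-\approx0.946$ and $\Lambda_+\approx17.50$. For $a=1$, there is no first-order loss exactly when $K\le3/2$.

*Proof of Theorem 1* If $d>\hat d$, then $T_d\le M_{\hat d}+Kd$. Since $M_{\hat d}\ge-K$, the function $x\mapsto(x-2)_+^2/(M_{\hat d}+Kx)$ is nondecreasing. Hence $h_d\ge h_{\hat d}$, and it follows that $d^*\le\hat d$.

Put $\ell=\hat d-d^*$, $\Delta=M_{\hat d}-M_{d^*}$ and $p=(d^*-2)_+$. If $\ell>0$, then (4) and the Cauchy–Schwarz inequality give

$$\Delta\le a^2\Big(\frac{(p+\ell)^2}{T_{d^*}+K\ell+\Delta}-\frac{p^2}{T_{d^*}}\Big)\le\frac{a^2\ell^2}{K\ell+\Delta}.$$

As $\kappa(\kappa-K)=a^2$, we obtain $0\le\Delta\le(\kappa-K)\ell$. If $d^*\ge3$, comparison with the second model gives $T_{d^*}-Kp-a^2p^2/T_{d^*}\ge0$, that is, $T_{d^*}\ge\kappa p$. By (7) and (8), up to terms $O_*(\sqrt\rho)$,

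$$(K-2)\ell-\frac{a(2-a)}\kappa\,d^*\ \le\ L^*_{d^*}-L_{\hat d}\ \le\ (\kappa-2)\ell .$$

Since $\ell+d^*=\hat d\le\lambda_{\hat d}$, both bounds follow from (6).

For sharpness, fix $b>0$, take $\theta_i^2=b\,\mathbf 1_{\{i\le D\}}$, and let $D\to\infty$ with $n\ge D$. Put $u(x)=x+b\min(x,1)$. Uniformly in $d\le\min(n,C_0D)$, we have $T_d/D-u(d/D)\to0$ in probability. Away from $x=0$, the criterion $(M_d-h_d)/D$ thus converges uniformly to

$$u(x)-Kx-a^2x^2/u(x),\qquad x=d/D .$$

Near $x=0$ the criterion is at most $T_d/D$, and at $d=1$ it tends to zero. The limit is strictly decreasing on $[1,\infty)$. On $[0,1]$ it is linear, and its slope has the sign of $b+1-\kappa$.

Hence $d^*/D$ tends in probability to $0$ if $b<\kappa-1$, and to $1$ if $b>\kappa-1$. The same holds for $\hat d$ with $K$ in place of $\kappa$. Lemma 1 supplies uniform integrability, so

$$\frac{\hat R}D\to\begin{cases}b,&b<K-1,\\1,&b>K-1,\end{cases}\qquad \frac{R^*}D\to\begin{cases}b,&b<\kappa-1,\\1-\dfrac{a(2-a)}{b+1},&b>\kappa-1.\end{cases} \tag{10}$$

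Now let $b\downarrow K-1$, $b\uparrow\kappa-1$, $b\downarrow\kappa-1$ or $b\to\infty$. □

The loss also appears in the maximal risk studied by FP. Take $\sigma=1$ and the trigonometric basis. Their class $\Theta_{\beta,r}$, $\beta>1$, consists of the functions whose Fourier coefficients satisfy $\sum_{j\ge l}s_j^2\le r^2l^{-2\beta}$ for all $l\ge1$.

**Corollary 1** *For $K\ge2$,*

$$\liminf_{n\to\infty}\frac{\sup_{\Theta_{\beta,r}}R^*}{\sup_{\Theta_{\beta,r}}\hat R}\ \ge\ \Big(\frac{\kappa-1}{K-1}\Big)^{2\beta/(2\beta+1)}>1 .$$

*Proof* Let $F_b=\min_{x>0}(bx+nr^2x^{-2\beta})$, which is proportional to $b^{2\beta/(2\beta+1)}n^{1/(2\beta+1)}$. Taking expectations in $M_{\hat d}\ge M_d$, with (20) and (21) below, gives $\hat R\le(K-1)d+B_d+C\sqrt\rho$ for every $d$.

Apply $\|f\|_n\le\|f\|_{L_2}+\|f'\|_{L_2}/n$ to the tail of the Fourier series. This gives $B_d\le n(rd^{-\beta}+O(1/n))^2$ uniformly on the class. Hence $\sup\hat R\le(1+o(1))F_{K-1}$.

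For $b<\kappa-1$, the signal in (10) with $D=\lfloor F_b/b\rfloor-1$ belongs to the class, because $b(D-l+1)\le F_b-bl\le nr^2l^{-2\beta}$. For this signal $R^*\sim F_b$. Let $b\uparrow\kappa-1$. □

## 4 Lower bound

We now allow any Baranchik family. The functions $r_d$ may depend on $n$ and $K$, and no relation between different dimensions is required.

**Theorem 2** *Let $K>2$ and $\varepsilon,\tau\ge0$. Suppose that a Baranchik family satisfies*

$$R^*\le(1+\varepsilon)\hat R+\tau\sqrt{\hat R}\qquad\text{for all }\theta\in\mathbb R^n. \tag{11}$$

*Then, with $C$ depending only on $K$ and $\tau$,*

$$R^*\ge(1-C\varepsilon)\hat R-C\sqrt{\hat R}\qquad\text{for all }\theta\in\mathbb R^n.$$

**Remark 2** The theorem fails for every $K\in(1,2]$. By Theorem 1, the families of Sect. 3 then satisfy (11) with $\varepsilon=a^2$ and $\tau$ independent of $a$. Their relative gain reaches $a(2-a)/\kappa$, which is not $O(a^2)$ as $a\to0$.

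The proof rests on two lemmas. The first shows that (11) forces the additional penalty to be small at some dimension near any given one. It uses a signal for which that dimension competes with the first model, where no shrinkage takes place.

**Lemma 2** *Let $K>2$. There is $\varepsilon_0(K)>0$ such that (11) with $\varepsilon\le\varepsilon_0$ has the following consequence. For all $d\le n$ and $t\ge d$, some $j$ with $d\le j\le\min(n,d+\sqrt d)$ satisfies*

$$j-d+r_j(2Kt)^2/t\le C(K,\tau)\,(1+\varepsilon\sqrt d).$$

*Proof* For bounded $d$ take $j=d$. We may thus assume that $d$ is large. Define

$$w(s)=\min\Big\{\sqrt d,\ 1+\min_{d\le j\le n}\big(j-d+r_j(s)^2/t\big)\Big\}.$$

This function is nondecreasing and takes values in $[1,\sqrt d]$. Among the points $2Kt+it^{3/4}$, $0\le i\le t^{1/4}$, there are therefore consecutive ones $s<s'$ with $w(s')\le2w(s)$. Write $w=w(s)$.

Take $\theta_d^2=(K-1)d$, $\theta_1^2=(s+s')/2-Kd$, and all other coordinates zero. Then $\rho=d$ and $\mathbf ET_d=(s+s')/2$. Let $G$ be the event that $s\le T_j\le s'$ for all $d\le j\le\min(n,d+\sqrt d)$. Fourth moments at the two endpoints give $\mathbf P(G^c)\le C/t\le C/d$. Put

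$$Z=\max_{j\ge d}\sum_{d<i\le j}(\zeta_i^2-\tfrac32),\qquad Z'=\max_{j<d}\sum_{1<i\le j}(\zeta_i^2-\tfrac32),\qquad V=M_d-M_1 .$$

As maxima of a random walk with negative drift and exponential moments, $Z$ and $Z'$ have bounded moments. We have

$$M_j\le M_d+Z-\tfrac12(j-d)\quad(j\ge d),\qquad M_j\le M_1+Z'-\tfrac12(j-1)\quad(j<d). \tag{12}$$

We first bound from below the cost of the change of model. By (12), $\hat d\le1+2Z'$ if $\hat d<d$, and $\hat d\le d+2Z$ otherwise. Since $\lambda_j=j+(K-1)d\,\mathbf 1_{\{j<d\}}$, relation (6) gives

$$\mathbf E(L_{d^*}-L_{\hat d})\ge(K-2)d\,\big[\mathbf P(d^*<d)-\mathbf P(\hat d<d)\big]-C\sqrt d . \tag{13}$$

The event $\hat d<d$ implies $V\le Z'$. Put $x=(w-1)/(2K+1)$. On $G$, monotonicity of $r_j$, the bound $s'\le(2K+1)t$ and (12) give $M_j-h_j\le M_d+Z-x$ for all $j\ge d$. Hence $G\cap\{V<x-Z\}$ implies $d^*<d$.

The variable $y_d$ is independent of $(V-y_d^2,Z,Z')$. Also $\mathbf P(y_d^2\in I)\le C|I|/\sqrt d+C/d$ for every interval $I$, because $\mathbf P(|y_d|<\sqrt d/2)\le C/d$. The bracket in (13) is therefore at least $\mathbf P(0<V<x)-C/\sqrt d$. The variable $V$ has mean $K-1$ and variance of order $d$, so Lemma 4(b) of Sect. 8.2 yields

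$$\mathbf E(L_{d^*}-L_{\hat d})\ge(cw-C)\sqrt d . \tag{14}$$

Next we show that $\mathbf Eh_{d^*}\le Cw$. We always have $h_{d^*}\le M_{d^*}-M_1$. This is at most $Z'$ if $d^*<d$, and at most $|V|+Z$ otherwise. The latter variable has $L_2$ norm at most $C\sqrt d$. This settles the case $w(s')=\sqrt d$, and in all cases it bounds the contribution of $G^c$ by $C$.

If $w(s')<\sqrt d$, let $j$ attain the inner minimum in $w(s')$. On $G\cap\{d^*\ge d\}$,

$$h_{d^*}\le M_{d^*}-M_j+h_j\le Z+K(j-d)+r_j(s')^2/t\le Z+2Kw .$$

This proves the claim.

Combining (9), (11) and (14), we obtain

$$(cw-C\sqrt w)\sqrt d\le R^*-\hat R\le C(\varepsilon d+\tau\sqrt d).$$

Thus $w(2Kt)\le w\le C_1(1+\tau+\varepsilon\sqrt d)$ with $C_1=C_1(K)$. Take $\varepsilon_0=1/(2C_1)$. For large $d$ this bound is below $\sqrt d$, so the inner minimum in $w(2Kt)$ provides the required $j$. □

The second lemma controls the near-maximizers of $M$. The view of an ordered selection rule as the maximizer of a random walk goes back at least to Woodroofe (1982). Here the drift of the walk is arbitrary.

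**Lemma 3** *For all $\theta$, all $H,N\ge1$ and every random index $\delta$,*

$$\mathbf E\big[(\delta-\hat d)_+;\ \delta\le N,\ M_\delta\ge M_{\hat d}-H\big]\le CH\sqrt N .$$

*Proof* Let $\Omega$ be the event in the expectation, and let $m\in[32,N]$ be a power of two. Suppose that $\Omega$ holds and $\delta-\hat d\ge2m$. Then some multiple $k$ of $m$ satisfies $k-m<\hat d\le k$ and $k+m<\delta$.

Fix $k$ and condition on the coordinates outside $(k,k+m]$. With $\Sigma=T_{k+m}-T_k$, we can write

$$\max_{j\le k}M_j-\max_{j\ge k+m}M_j=x-\Sigma,$$

where $x$ is fixed by the conditioning. So is the event $\Gamma$ that the first maximizer of $M_1,\dots,M_k$ exceeds $k-m$.

The situation above requires $\Gamma\cap\{x-H\le\Sigma\le x\}$. On the other hand, $\Gamma\cap\{\Sigma\le x\}$ implies $k-m<\hat d\le k+m$. By Lemma 4(a) and Jensen's inequality,

$$\mathbf P(\Omega,\ \delta-\hat d\ge2m)\le\frac{CH}{\sqrt m}\sum_k\mathbf P(k-m<\hat d\le k+m)^{3/4}\le\frac{CH}{\sqrt m}\Big(\frac Nm\Big)^{1/4}.$$

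The last step is Hölder's inequality: there are at most $N/m$ terms, and the probabilities sum to at most two. Finally, use $(\delta-\hat d)_+\le64+\sum_m2m\,\mathbf 1_{\{\delta-\hat d\ge2m\}}$ and $\sum_m(mN)^{1/4}\le C\sqrt N$. □

*Proof of Theorem 2* We may assume $\varepsilon\le\varepsilon_0$, since otherwise $C=1/\varepsilon_0$ suffices.

If $\hat d\ge2$, apply Lemma 2 with $d=\hat d$ and $t=T_{\hat d}$, which is allowed by (5). The resulting $j$ satisfies $t\le T_j\le t+K(j-\hat d)\le2Kt$. Hence

$$M_{\hat d}-M_{d^*}+h_{d^*}\le M_{\hat d}-M_j+h_j\le K(j-\hat d)+\frac{r_j(2Kt)^2}t\le C\big(1+\varepsilon\,\hat d^{\,1/2}\big).$$

If $\hat d=1$, the left-hand side is zero.

Put $N=C_0\rho$ and $H=C(1+\varepsilon\sqrt N)$. On $\{U\le\sqrt\rho\}$ we have $d^*\le N$, $h_{d^*}\le H$ and $M_{d^*}\ge M_{\hat d}-H$. On the complement, any variable $O_*(\rho)$ is bounded by a constant times a power of $U$. Lemma 3 therefore gives

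$$\mathbf Eh_{d^*}\le CH,\qquad\mathbf E(d^*-\hat d)_+\le CH\sqrt\rho .$$

By (7) and (9), $R^*\ge\hat R-CH\sqrt\rho$. Since $\rho\le C\hat R$, the theorem follows. □

## 5 Improvement with small shrinkage constants

Let $\omega_1=\omega_2=0$ and $\omega_d=\sqrt{d/\ln d}$ for $d\ge3$. This sequence is nondecreasing.

**Theorem 3** *Let $K>2$. There is $\gamma_0(K)\in(0,1/2]$ such that, for $0<\gamma\le\gamma_0$, the family $r_d\equiv\gamma\omega_d$ satisfies, for all $n\ge3$ and $\theta$,*

$$R^*\le\hat R-\frac\gamma6\,\mathcal G,\qquad\text{where}\quad \mathcal G=\mathbf E\,\frac{\hat d\,\omega_{\hat d}}{T_{\hat d}}>0 .$$

**Theorem 4** *Let $K>2$.*

*(i) If $r_d\equiv\alpha_d\in[0,2(d-2)_+]$ and $R^*\le\hat R$ on $\mathbb R^n$, then $\alpha_n\le C\omega_n$. Hence a sequence $(\alpha_d)$ that has this property for every $n$ is $O(\sqrt{d/\ln d})$.*

*(ii) For the family of Theorem 3 and every large $n$, there is $\theta$ with $\hat R$ of order $n$ and $\hat R-R^*\ge c(K,\gamma)\sqrt{\hat R}$.*

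*Proof of Theorem 3* Let $\gamma\le1/2$ and $\alpha_d=\gamma\omega_d$, so that $\alpha_d\le(d-2)_+$. We show that shrinkage gains at least $\gamma\mathcal G/3$, while the change of model costs at most $C\gamma^2\mathcal G$.

*Step 1: the gain at the index $\hat d$.* This step is the integration by parts of Stein (1981) with a boundary term of favourable sign. Compare Sclove et al. (1972), and Tibshirani and Rosset (2019) for boundary terms in nested selection.

Fix $d\ge3$, the direction of $P_dy$, and $y_{d+1},\dots,y_n$. Let $f$ be the conditional density of $s=\|P_dy\|$. The event $\{\hat d=d\}$ is either empty or a half-line $\{s>s_0\}$ with $s_0>0$. Moreover,

$$\frac{\sum_{i\le d}\zeta_iy_i-(d-2)}{T_d}\,f(s)=-\frac{\mathrm d}{\mathrm ds}\frac{f(s)}s .$$

The integral over the half-line is nonnegative. Now use (3) and $2(d-2)-\alpha_d\ge d/3$ to get

$$\mathbf E(L^*_{\hat d}-L_{\hat d})\le-\gamma\mathcal G/3. \tag{15}$$

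*Step 2: the cost of one change of model.* With $I$ ranging over the integer intervals in $[1,d]$, and $0/0=0$, define

$$\Xi_d=1+\max_I\Big\{\big|\|\zeta_I\|-\sqrt{|I|}\big|+\frac{|(\zeta_I,\theta_I)|}{\|\theta_I\|}\Big\}.$$

This is a 2-Lipschitz function of $\zeta$, and $\Xi_d\ge|\zeta_d|$. Gaussian concentration gives $\mathbf P(\Xi_d>x)\le Cd^2\mathrm e^{-cx^2}$. For every such interval $I$,

$$\Big|\sum_{i\in I}(\zeta_iy_i-1)\Big|\le5\,\Xi_d\big(\|y_I\|+\sqrt{|I|}\big). \tag{16}$$

Indeed, if $\Xi_d\le\sqrt{|I|}$, write $y=\theta+\zeta$ and use $\|\theta_I\|\le\|y_I\|+2\sqrt{|I|}$. Otherwise use $\|\zeta_I\|\le2\Xi_d$ and the Cauchy–Schwarz inequality.

Suppose that $d^*\ne\hat d$, which forces $\hat d\ge3$. Let $\bar d$ be the first maximizer of $M_j$ over $j\ge\max(\hat d,d^*)$. By (5), each $j\in\{\hat d,d^*\}$ with $j\ge3$ has $h_j\le1/\ln j$. Hence (3) gives $|L_j^*-L_j|\le1+2\omega_{\bar d}+2\Xi_{\bar d}$ for both indices.

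By (4), the block $I$ between the two indices satisfies $\|y_I\|^2\le K|I|+1$. Then (2) and (16) give

$$L_{d^*}-L_{\hat d}\le1+(K-2)(\hat d-d^*)+C\,\Xi_{\bar d}\,|\hat d-d^*|^{1/2}.$$

Since $K>2$, we conclude that

$$L^*_{d^*}-L^*_{\hat d}\le K(\hat d-d^*)_++C(\omega_{\bar d}+\Xi_{\bar d}^2). \tag{17}$$

*Step 3: the second term of (17).* For $d\ge3$, put

$$F_d=\{M_j\le M_d\text{ for all }j>d\},\qquad t_d=\max_{j<d}M_j+Kd,\qquad x_d=t_d-T_{d-1}.$$

None of these depends on $y_d$. We have $t_d\ge d$, $x_d\ge K$ and $\{\hat d=d\}=F_d\cap\{y_d^2>x_d\}$.

On $\{d^*\ne\hat d,\ \bar d=d\}$, the event $F_d$ holds and

$$|y_d^2-x_d|\le h_{\hat d}\le\eta:=2\gamma^2d/t_d\le1/2 .$$

The first inequality comes from (4). If $\hat d=d$, the second follows from $T_d\ge t_d$. If $\hat d<d$, it follows because $t_d=M_{\hat d}+Kd$ and $(x-1)/(M_{\hat d}+Kx)$ is nondecreasing in $x$.

We claim that for every $b\ge2$, integrating in $y_d$ only,

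$$\mathbf E\big[b+\zeta_d^2;\ |y_d^2-x_d|\le\eta\big]\le C\eta\,\mathbf E\big[b+\zeta_d^2;\ x_d<y_d^2\le x_d+1\big].$$

Assume $\theta_d\ge0$ by symmetry, and let $g(z)=(b+z^2)\varphi(z)$, where $\varphi$ is the standard normal density. The function $g$ decreases in $|z|$. The weighted density of $y_d^2$ therefore lies between $f(v)=g(\sqrt v-\theta_d)/(2\sqrt v)$ and $2f(v)$. From $(\ln g)'(z)\ge-z_+$ we get $(\ln f)'\ge-1$ on $[1,\infty)$. Comparison with the interval $[x_d+\frac12,x_d+1]$ proves the claim.

Let $\Xi_d^0$ be the value of $\Xi_d$ when $\zeta_d$ is replaced by zero, and take $b=1+\omega_d+(\Xi_d^0)^2$. Then $b+\zeta_d^2$ is within constant factors of $\omega_d+\Xi_d^2$. On $F_d\cap\{x_d<y_d^2\le x_d+1\}$ we have $\hat d=d$ and $T_d\le2t_d$. Thus

$$\mathbf E\big[\omega_{\bar d}+\Xi_{\bar d}^2;\ d^*\ne\hat d\big]\le C\gamma^2\sum_{d\ge3}d\;\mathbf E\Big[\frac{\omega_d+\Xi_d^2}{T_d};\ \hat d=d\Big]. \tag{18}$$

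*Step 4: the first term of (17).* Fix $d\ge3$ and $m<d$, and let $I=(d-m,d]$. Condition on the coordinates outside $I$ and on the direction of $y_I$. Let $f$ now be the conditional density of $\Sigma=\|y_I\|^2$, and put $T(v)=T_{d-m}+v$.

The event $\{\hat d=d\}$ is either empty or of the form $\{\Sigma>v_0\}$, with $v_0\ge Km$ and $T(v_0)\ge d$. For $j\le d-m$, the difference $M_d-M_j$ has slope one in $\Sigma$ and is nonnegative at $v_0$. So if also $d^*\le d-m$, then (4) gives $\Sigma-v_0\le\alpha_d^2/T(v_0)\le1$. The conditional probability of this is at most

$$2\alpha_d^2\sup_{v\ge v_0}\frac{f(v)}{T(v)}\le2\alpha_d^2\int_{v_0}^\infty\Big|\Big(\frac fT\Big)'(v)\Big|\,\mathrm dv .$$

In polar coordinates, $f'/f=\big(m-2-\sum_{i\in I}\zeta_iy_i\big)/(2\Sigma)$. By (16), $|(f/T)'|\le Cm^{-1/2}\,\Xi_d\,f/T$ on $\{\Sigma\ge m\}$. Hence

$$\mathbf P(\hat d=d,\ d^*\le d-m)\le C\gamma^2\omega_d^2\,m^{-1/2}\,\mathbf E[\Xi_d/T_d;\ \hat d=d].$$

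Multiply by $m$ and sum over the powers of two $1\le m<d$. Since $\omega_d\sqrt d=d/\sqrt{\ln d}$,

$$\mathbf E(\hat d-d^*)_+\le C\gamma^2\sum_{d\ge3}\frac{d\,\omega_d}{\sqrt{\ln d}}\;\mathbf E\Big[\frac{\Xi_d}{T_d};\ \hat d=d\Big].$$

Together with (17), (18) and $\ln d\le C\omega_d$, this gives

$$\mathbf E(L^*_{d^*}-L^*_{\hat d})\le C\gamma^2\sum_{d\ge3}d\,\omega_d\,\mathbf E\Big[\frac{1+\Xi_d^2/\ln d}{T_d};\ \hat d=d\Big]. \tag{19}$$

*Step 5: removing $\Xi_d$.* Choose an absolute constant $b_0\ge1$ such that $\mathbf E[\Xi_d^4;\ \Xi_d^2>b_0\ln d]\le Cd^{-10}$. The events $\{\Xi_d^2\le b_0\ln d\}$ contribute at most $(1+b_0)\mathcal G$ to the sum in (19).

For the remaining events, note that $F_d$ is independent of $y_1,\dots,y_d$. Projection on the direction of $P_d\theta$ gives $\mathbf E\max(T_d,1)^{-2}\le C(1+A_d)^{-2}$. By the Cauchy–Schwarz inequality, the remainder of the $d$th term is at most

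$$Cd^{-3}\,\mathbf P(F_d)/(1+A_d).$$

On $F_d\cap\{y_3^2>2K\}$ we have $3\le\hat d\le d$. Therefore

$$\mathcal G\ge\mathbf P(F_d)\,\mathbf E[T_d^{-1};\ y_3^2>2K]\ge\mathbf P(F_d)\,\frac{\mathbf P(y_3^2>2K)^2}{\mathbf ET_d}\ge\frac{c\,\mathbf P(F_d)}{d(1+A_d)}.$$

The remainders thus sum to at most $C\mathcal G\sum_dd^{-2}$. By (15) and (19), $R^*-\hat R\le(-\gamma/3+C\gamma^2)\mathcal G$, which proves the theorem. □

*Proof of Theorem 4* We may assume that $n$ is large. Both parts use signals with $\theta_1^2\in\{0,n\}$ and $\theta_i=0$ for $1<i<n$. Let $k=\lfloor n^{1/8}\rfloor$ and $V=M_n-M_k$. Given $0\le z\le\sqrt{\ln n}$, choose $\theta_n$ so that $\mathbf EV=-z\sqrt{\operatorname{Var}V}$. Then $\theta_n^2\sim(K-1)n$, and both $\operatorname{Var}V$ and $\rho$ are of order $n$.

Let $G$ be the event on which $M_j<M_1$ for all $k<j<n$, and

$$\|P_k\zeta\|^2\le2k,\qquad\big|\|\zeta\|^2-n\big|\le n^{3/4},\qquad|T_n-\mathbf ET_n|\le n^{3/4}.$$

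By chi-square tail bounds, $\mathbf P(G^c)$ decays faster than any power of $n$. By Lemma 1, $G^c$ contributes $o(1)$ to both risks. Put

$$x=\max_{j\le k}M_j-M_k\in[0,Kk],\qquad x^*=\max_{j\le k}(M_j-h_j)-M_k\le x .$$

The pair $(x,x^*)$ is independent of $V$. On $G$, each selected index is either at most $k$ or equal to $n$, and

$$\hat d=n\iff V>x,\qquad d^*=n\iff V>x^*+h_n .$$

On $G$, a procedure that selects an index at most $k$ has loss $\theta_n^2+O(k)$. Also $L_n=n+o(n)$ and $|L_n^*-L_n|\le C\alpha_n$.

(i) Put $u=\alpha_n^2/n$. Lemma 2 with $d=t=n$ gives $u\le C$, and we may assume $u\ge1/\ln n$. Take $\theta_1^2=n$ and $z=\frac12\sqrt{\ln n}$.

On $G$ we have $y_1^2\ge n/2$, so $x-x^*\le8k^2/n=o(u)$. We also have $h_n\ge u/(K+2)$. Hence $x^*+h_n\ge x+cu$, and

$$R^*-\hat R\ge cn\,\mathbf P(x<V\le x+cu)-C\sqrt{un}\;\mathbf P(V>0)-Ck .$$

Here $\varphi(z)=n^{-1/8}/\sqrt{2\pi}$. By Lemma 4(b), the first probability is at least $cu\varphi(z)/\sqrt n$, and the second is at most $C\varphi(z)/z$. Since $R^*\le\hat R$, we get $cu\le C\sqrt u/z+Cn^{-1/4}$. Thus $u\le C/\ln n$.

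(ii) Take $\theta_1=0$ and $z=0$. On $G$ we have $h_n\le1/\ln n$. Consider the event

$$y_1^2,y_2^2,y_4^2\le1,\qquad 3K\le y_3^2\le4K,\qquad M_j\le M_4\ \text{ for }4<j\le k .$$

Its probability is bounded below, since a random walk with negative drift stays nonpositive forever with positive probability. On this event $M_3\ge M_j+1$ for every other $j\le k$. Hence $x-x^*\ge c_1:=\min\big(1,\alpha_3^2/(4K+2)\big)$.

By Lemma 4(b), the event $\{d^*=n,\ \hat d\le k\}$ has probability at least $c(K,\gamma)/\sqrt n$, and on it the FP procedure gains at least $cn$. The opposite change requires $x<V\le x+1/\ln n$, so it costs $O(\sqrt n/\ln n)$ in expectation. The remaining cases cost $O(\alpha_n+k)=o(\sqrt n)$. □

## 6 Kotz errors

Now let $\xi$ have the Kotz density proportional to $\|\xi\|^{2q}\mathrm e^{-\|\xi\|^2/2\sigma^2}$, with $q\ge0$ fixed. This is the distribution in FP, Example 1. Its coordinates are dependent when $q>0$.

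**Corollary 2** *Theorems 1 and 2 hold for these errors, with the same $\Lambda_\pm$ and with constants $C$ that also depend on $q$.*

*Proof* Under the Gaussian law, the likelihood ratio has mean one and variance

$$\frac{\Gamma(n/2+2q)\,\Gamma(n/2)}{\Gamma(n/2+q)^2}-1\le\frac{C(q)}n .$$

By Lemma 1, both losses have $L_2$ norm at most $C\rho$. Each risk therefore changes by at most $C\rho/\sqrt n\le C\sqrt\rho$. The least squares risk remains at least one, so it remains of order $\rho$. These changes are absorbed by the square-root terms in Theorems 1 and 2, and by enlarging $\tau$ in (11). □

## 7 Conclusions

Inserting a shrunken estimator into the least squares contrast adds a random term to the penalty. In Gaussian ordered selection with $K>2$, this term can cost more than shrinkage saves. Within Baranchik's class, the largest gain compatible with domination is of the order of the square root of the risk. Among James–Stein type constants used at all sample sizes, the largest order that gives domination is $\sqrt{d/\ln d}$.

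We have not treated non-nested families, non-radial shrinkage or general spherically symmetric errors, and we have not optimized $\gamma_0(K)$.

## 8 Appendix

### 8.1 Proof of Lemma 1

Put

$$N_d=\sum_{i\le d}(\zeta_i^2-1),\qquad W_d=\sum_{i>d}\theta_i\zeta_i,\qquad W'_d=\sum_{i\le d}\theta_i\zeta_i .$$

With $\psi(v)=\sqrt\rho\,(1+v/\rho)^{3/4}$, let

$$U=1+\max_d\Big\{\frac{|N_d|}{\psi(d)}+\frac{|W_d|}{\psi(B_d)}+\frac{|W'_d|}{\psi(A_d)}\Big\}.$$

The three sums are martingales, the second in reversed time. Their $L_p$ norms are at most $C_p\sqrt v$, with $v=d,B_d,A_d$ respectively. By Doob's inequality, the maximum over $v\le2^j\rho$ has norm at most $C_p2^{j/2}\sqrt\rho$. Hence $\|U\|_p\le C_p\sum_{j\ge0}2^{-j/4}$.

We have

$$M_d=\|\theta\|^2+2(\theta,\zeta)-B_d-(K-1)d+N_d-2W_d, \tag{20}$$

and $|N_d|+|W_d|\le CU\rho^{-1/4}\lambda_d^{3/4}$. So $M_d\ge M_j-4j$ implies

$$c\lambda_d\le C\lambda_j+CU\rho^{-1/4}\big(\lambda_d^{3/4}+\lambda_j^{3/4}\big).$$

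By Young's inequality, $\lambda_d\le C(\lambda_j+U^4/\rho)$. Apply this first with $d=\hat d$ and $j$ a minimizer of $\lambda_j$. Then apply it with $d=d^*$ and $j=\hat d$, as (4) and (5) permit. For $d\in\{\hat d,d^*\}$ we obtain

$$\lambda_d\le C(\rho+U^4/\rho),\qquad |N_d|+|W_d|=O_*(\sqrt\rho). \tag{21}$$

Since $L_d=\lambda_d+N_d$, this proves (6). With (2), it proves (7).

For (8), take $d=d^*\ge3$ and write $\sum_{i\le d}\zeta_iy_i=d+N_d+W_d'$. By (5), $r/T_d\le2$. From $A_d\le2T_d+2\|P_d\zeta\|^2$ we get $rA_d/T_d=O_*(\rho)$. Therefore

$$\frac r{T_d}|W'_d|\le U\sqrt\rho\,\frac r{T_d}\Big(1+\frac{A_d}\rho\Big)=O_*(\sqrt\rho).$$

Now (8) follows from (3), and it gives $L^*_{d^*}=O_*(\rho)$. Finally, (6) gives $\rho-C\sqrt\rho\le\hat R\le C\rho$, while $\hat R\ge\mathbf E\zeta_1^2=1$. □

### 8.2 Two properties of the chi-square distribution

**Lemma 4** *Let $f$ and $F$ be the density and distribution function of a chi-square variable with $m\ge32$ degrees of freedom and noncentrality $\mu\ge0$.*

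*(a) For all $x$, $f(x)\le Cm^{-1/2}F(x)^{3/4}$.*

*(b) If $\mu\le2Km$, then $f$ and $F$ differ from their normal counterparts with the same mean and variance by at most $C/m$ and $C/\sqrt m$ respectively.*

*Proof* (a) Let $X$ be central chi-square with $m-1$ degrees of freedom, with density $f_0$ and distribution function $F_0$. By Hölder's inequality,

$$f_0(x)=\mathbf E\Big[\frac{m-3-X}{2X};\ X\le x\Big]\le\|m-3-X\|_8\,\|X^{-1}\|_8\,F_0(x)^{3/4}\le\frac C{\sqrt m}F_0(x)^{3/4}.$$

The variable in the lemma is distributed as the sum of $X$ and an independent variable. Jensen's inequality completes the proof.

(b) The logarithm of the characteristic function is $-\frac m2\ln(1-2\mathrm it)+\mathrm i\mu t/(1-2\mathrm it)$. Its third derivative is bounded by $Cm$. Both this characteristic function and the normal one have modulus at most $(1+4t^2)^{-m/4}$. Using $|\mathrm e^u-\mathrm e^v|\le|u-v|\max(|\mathrm e^u|,|\mathrm e^v|)$, we see that they differ by at most $Cm|t|^3(1+4t^2)^{-m/4}$. Fourier inversion gives both bounds. □
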